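# Reachable Monotonicity: Sharp Mean-Field Approximation Gaps for Large Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang solve large symmetric Markov games under Lasry–Lions monotonicity, and remark that their analysis needs monotonicity only on the flows that policies can generate. We show that the two hypotheses have different consequences for finitely many players. Take $N\ge SA$ players, $S$ states, $A$ actions, horizon $T$ and $1$-Lipschitz rewards. The worst-case Nash gap of a mean-field equilibrium is $\Theta(T\sqrt{SA/N})$ without monotonicity, $\Theta(T\sqrt{S/N})$ under reachable monotonicity, and $\Theta(T/\sqrt N)$ under full monotonicity. We determine the three rates, up to absolute constants, for every $N$ and every concave modulus of continuity. For monotone $\alpha$-Hölder rewards, the best dimension-free rate is $N^{-\alpha^2/(1+\alpha)}$. Under reachable monotonicity, no polynomial-time algorithm improves on the mean-field guarantee by more than a constant factor, assuming the exponential time hypothesis for PPAD. Unconditionally, a corresponding linear term in the Nash regret persists for exponentially many episodes.

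**Key words.** mean-field games, approximate Nash equilibrium, occupation measure, monotone operators, dimension-free bounds, Nash regret

## 1 Introduction

A mean-field game (MFG) [13, 14] replaces a finite population by a deterministic flow of distributions. Its equilibria are useful when the population is large enough for this replacement to be accurate. The usual estimates bound the distance between the empirical flow and its mean, and so they require many more players than state-action pairs.

**Monotonicity and reachable flows.** Hu and Zhang [12] study Markov games with decoupled dynamics and $C_R$-Lipschitz monotone rewards. They give the algorithms MF-OMI-FBS and MF-OML for computing and learning equilibria, and pass to the $N$-player game with an error of $O(C_RSAT/\sqrt N)$. They also remark that monotonicity is needed only between *reachable* flows, meaning those induced by a policy.

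The MFG never evaluates rewards at any other flow. The $N$-player game does, because its empirical flow is usually not reachable. We therefore ask: *does monotonicity outside the reachable flows affect how many players the approximation needs?*

**Our work and contributions.**

- We determine the worst-case approximation gap under each hypothesis (Theorem 1). For Lipschitz rewards it is as follows.

  | Rewards | Order of the gap |
  |---|---|
  | arbitrary | $C_RT\min\{1,\sqrt{SA/N}\}$ |
  | monotone on reachable flows | $C_RT\min\{1,\sqrt{S/N}\}$ |
  | monotone | $C_RT/\sqrt N$ |

  The upper bound in the first row is routine. To our knowledge the other two are new. They hold even when the empirical distribution is nearly singular with respect to its mean.

- We show that the middle row limits all efficient methods, including those that avoid the MFG or output asymmetric profiles (Theorem 7). Under the exponential time hypothesis (ETH) for PPAD, the accuracy of MF-OMI-FBS in this class is optimal up to an absolute constant.

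**Technical challenges and novelties.** Distances between distributions cannot give the last two rows. We instead bound the covariance between the rewards and the empirical flow, and use monotonicity to turn this into a bound on the bias of the rewards. That step adapts Minty's argument [15] and resembles the averaging formula for enlargements of monotone operators [5].

Under reachable monotonicity, the argument cannot be applied to the empirical flow. We repair that flow into a reachable one with exactly the same mean. A martingale comparison shows that the repairs do not accumulate over time.

**Other related works.** Yardim, Goldman and He [18] bound the approximation gap in terms of $N$ and the horizon, allowing coupled dynamics. They also prove that non-monotone MFGs are PPAD-complete. In our hard instances the MFG is trivial, and only the finite game is hard.

In continuous spaces, the classical $\epsilon$-Nash rates deteriorate with the dimension [6]. Dimension-free estimates are known for functionals that are smooth in the measure [8, Lemma 5.10] or Lipschitz for special weak metrics [10]. Wasserstein Lipschitz continuity alone does not suffice [1, Example 2.10]. Monotonicity is combined with smoothness in [7] to compare equilibria of differential games. We assume no differentiability. Recent work on monotone inclusions [2] concerns solving the MFG itself, and Theorem 1 applies to the output of any such solver.

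**Outline.** Section 2 gives the model and the approximation theorem. Section 3 proves the upper bounds. Section 4 proves the lower bounds for approximation, computation and learning. Section 5 contains three deferred proofs.

## 2 $N$-player games and two notions of monotonicity

**Problem setup.** We use the model of [12]. Let $\mathcal S=\{1,\dots,S\}$, $\mathcal A=\{1,\dots,A\}$ and $\mathcal Z=\mathcal S\times\mathcal A$, with times $t=0,\dots,T-1$. The $N$ agents have deterministic initial states $s_0^i$, with empirical distribution $\mu_0$. Independently of the others, agent $i$ draws $a_t^i\sim\pi_t^i(\cdot|s_t^i)$ and $s_{t+1}^i\sim P_t(\cdot|s_t^i,a_t^i)$.

Write $Z_t^i=(s_t^i,a_t^i)$ and $X_t=\frac1N\sum_i\delta_{Z_t^i}$. Agent $i$ has expected stage reward $R_t(Z_t^i,X_t)$. For a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, let $\mathtt{NashConv}(\boldsymbol\pi)$ be the average over $i$ of the largest gain in expected total reward that agent $i$ can obtain by changing $\pi^i$. We write $\mathtt{NashConv}(\pi)$ when all agents use $\pi$.

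**Mean-field games.** A flow is an element of $\Delta(\mathcal Z)^T$, and inner products of flows include the sum over time. Let $L^\pi$ be the occupation measure of $\pi$ started from $\mu_0$. The set $\mathcal L=\{L^\pi\}_\pi$ of reachable flows is the polytope of flows satisfying

$$
\sum_aL_0(s,a)=\mu_0(s),\qquad \sum_aL_{t+1}(s,a)=\sum_{z}L_t(z)P_t(s|z)\tag{1}
$$

(see [12, Lemma 4]). Define the costs $c_t(L_t)=-R_t(\cdot,L_t)\in\mathbb R^{\mathcal Z}$ and $c(L)=(c_t(L_t))_t$. The exploitability of $\pi$ is

$$
\mathtt{Expl}(\pi)=\mathcal E(c(L^\pi),L^\pi),\qquad\text{where}\quad \mathcal E(g,x)=\max_{v\in\mathcal L}\langle g,x-v\rangle .
$$

A mean-field equilibrium is a policy with zero exploitability.

**Assumptions and approximation guarantees.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega\not\equiv0$. Concavity gives

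$$
\omega(b)\min\{1,u/b\}\le\omega(u)\le\omega(b)\max\{1,u/b\}\qquad(u\ge0,\ b>0).\tag{2}
$$

A map $g$ *has modulus $\omega$* if $\|g(L)-g(L')\|_\infty\le\omega(\|L-L'\|_1)$. The Lipschitz assumption of [12] is the case $\omega(u)=C_Ru$.

**Definition 2.1.** For fixed $S,A,T,N$ and $\omega$, let $\mathcal C_{\rm all}$ be the class of games in which every $c_t$ has modulus $\omega$. Such a game belongs to $\mathcal C_{\rm mon}$ if
$$\langle c(L)-c(L'),L-L'\rangle\ge0$$
for all flows $L,L'$. It belongs to $\mathcal C_{\rm reach}$ if this holds for all $L,L'\in\mathcal L$.

For example, if states evolve independently of actions, then $\mathcal C_{\rm reach}$ only compares distributions with the same state marginal. This class also allows a reward for crowding at time $t+1$ to be offset by a congestion cost at time $t$.

Set

$$
D=\min\{SA,N\},\qquad r=\sqrt{D/N},\qquad h=1/\sqrt{DN},\qquad \rho=\sqrt{\min\{S,N\}/N},
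$$

and let $\theta>0$ be the unique solution of

$$
\theta\,\omega(\theta)=r\,\omega(h).\tag{3}
$$

Since $1/(Nh)=r$, inequality (2) gives $N^{-1/2}\omega(N^{-1/2})\le r\omega(h)\le r\omega(r)$. Hence

$$
1/N\le h\le N^{-1/2}\le\theta\le r\le1 .\tag{4}
$$

**Theorem 1.** *There is an absolute constant $\gamma_0>0$ such that, for all $\omega$, all $S,A,T\ge2$ and all $N\ge1$,*

$$
\gamma_0\,T\omega(\eta)\ \le\ \sup_{\text{games in }\mathcal C}\ \sup_\pi\,\big|\mathtt{NashConv}(\pi)-\mathtt{Expl}(\pi)\big|\ \le\ 22\,T\omega(\eta),
$$

*where*

$$
\eta=\begin{cases}r,&\mathcal C=\mathcal C_{\rm all},\\ \max\{\rho,\theta\},&\mathcal C=\mathcal C_{\rm reach},\\ \theta,&\mathcal C=\mathcal C_{\rm mon}.\end{cases}
$$

*The lower bounds hold even when $\pi$ is restricted to mean-field equilibria. For $\mathcal C_{\rm mon}$, the constant $22$ can be replaced by $11$.*

For Lipschitz rewards, $\theta=N^{-1/2}$, which gives the table in Section 1. In particular, every equilibrium of a monotone MFG in [12] is an $11C_RT/\sqrt N$-Nash equilibrium, whatever $S$ and $A$ are.

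For $\omega(u)=u^\alpha$ with $0<\alpha\le1$,

$$
\omega(\theta)=N^{-\alpha/2}\,D^{\frac{\alpha(1-\alpha)}{2(1+\alpha)}} .
$$

So for $\alpha<1$ the monotone gap does grow with the dimension, until it reaches $TN^{-\alpha^2/(1+\alpha)}$ at $SA=N$.

## 3 Bounding the approximation gap via covariances

### 3.1 From covariance to bias

For random vectors in $\mathbb R^{\mathcal Z}$, write $\operatorname{Cov}(U,V)=\mathbb E\langle U,V-\mathbb EV\rangle$. The first two lemmas do not use monotonicity. They are proved in Sections 5.1 and 5.2.

**Lemma 2.** *For every game in $\mathcal C_{\rm all}$ and every profile $\boldsymbol\pi$, we have $\mathbb EX\in\mathcal L$ and*
$$\big|\mathtt{NashConv}(\boldsymbol\pi)-\mathcal E(\mathbb Ec(X),\mathbb EX)\big|\le4T\omega(1/N).$$
*If all agents use $\pi$, then $\mathbb EX=L^\pi$.*

**Lemma 3.** *Let $X$ be the empirical distribution of $N$ independent, not necessarily identically distributed, points of $\mathcal Z$. If $g$ has modulus $\omega$ on the range of $X$, then*
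$$\operatorname{Cov}(g(X),X)\le3\theta\omega(\theta).$$

Monotonicity enters through the next lemma.

**Lemma 4.** *Let each $c_t$ have modulus $\omega$, and let $c$ be monotone on a convex set $\mathcal K$ of flows. Let $Y$ be a random element of $\mathcal K$ with mean $x$, and let $\eta\in(0,1]$. Suppose that*
$$\operatorname{Cov}(g(Y_t),Y_t)\le\kappa\,\eta\,\omega(\eta)$$
*for every $t$ and every $g:\Delta(\mathcal Z)\to\mathbb R^{\mathcal Z}$ with modulus $\omega$. Then*
$$|\langle\mathbb Ec(Y)-c(x),v-x\rangle|\le(\kappa+4)T\omega(\eta)\qquad\text{for all }v\in\mathcal K .$$

*Proof.* Put $w=(1-\eta)x+\eta v$ and $W=(1-\eta)Y+\eta v$. Both lie in $\mathcal K$. Applying monotonicity to the pairs $(Y,w)$ and $(W,x)$ and taking expectations gives

$$
\begin{aligned}
0&\le\sum_t\operatorname{Cov}(c_t(Y_t),Y_t)-\eta\langle\mathbb Ec(Y)-c(w),v-x\rangle,\\
0&\le(1-\eta)\sum_t\operatorname{Cov}(c_t(W_t),Y_t)+\eta\langle\mathbb Ec(W)-c(x),v-x\rangle .
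\end{aligned}
$$

As a function of $Y_t$, the vector $c_t(W_t)$ has modulus $\omega$. The hypothesis therefore yields

$$
\langle\mathbb Ec(Y)-c(w),v-x\rangle\le\kappa T\omega(\eta),\qquad \langle\mathbb Ec(W)-c(x),v-x\rangle\ge-\kappa T\omega(\eta).
$$

Both $\|w_t-x_t\|_1$ and $\|W_t-Y_t\|_1$ are at most $2\eta$, and $\|v_t-x_t\|_1\le2$. So replacing $w$ by $x$ in the first inequality, or $W$ by $Y$ in the second, costs at most $2T\omega(2\eta)\le4T\omega(\eta)$. ∎

### 3.2 Repairing the empirical flow

The empirical flow generally violates (1), so Lemma 4 does not apply to it in $\mathcal C_{\rm reach}$. We construct a substitute.

**Proposition 5.** *Suppose that all agents use $\pi$. There is a random flow $Y\in\mathcal L$ with $\mathbb EY=L^\pi$ such that, for every $t$ and every $g$ with modulus $\omega$,*
$$\mathbb E\|Y_t-X_t\|_1\le2\rho,\qquad \operatorname{Cov}(g(Y_t),Y_t)\le3\theta\omega(\theta)+7\rho\omega(\rho).$$

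*Proof.* Let $m_t$ and $\mu_t$ be the state marginals of $X_t$ and $L_t^\pi$. Let $\mathcal F_t$ be generated by all states up to time $t$ and all actions before time $t$.

***Part 1: Construction.*** Start from $\nu_0=\mu_0$ and define recursively

$$
Y_t(s,a)=\beta_t(s)X_t(s,a)+(\nu_t(s)-m_t(s))_+\,\pi_t(a|s),\qquad \nu_{t+1}(s)=\sum_zY_t(z)P_t(s|z).\tag{5}
$$

Here $\beta_t(s)=\min\{1,\nu_t(s)/m_t(s)\}$, with $\beta_t(s)=1$ if $m_t(s)=0$. Thus surplus mass is scaled down, and missing mass is supplied according to $\pi$.

The state marginal of $Y_t$ is $\nu_t$, so $Y$ satisfies (1). Within each state, the entries of $Y_t-X_t$ have one sign. Hence

$$
\|Y_t-X_t\|_1=\|\nu_t-m_t\|_1 .\tag{6}
$$

The quantities $m_t,\nu_t,\beta_t$ are $\mathcal F_t$-measurable, and $\mathbb E[X_t(s,a)|\mathcal F_t]=m_t(s)\pi_t(a|s)$. It follows that

$$
\mathbb E[Y_t(s,a)\mid\mathcal F_t]=\nu_t(s)\pi_t(a|s).\tag{7}
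$$

Induction on $t$ now gives $\mathbb E\nu_t=\mu_t$ and $\mathbb EY_t=L_t^\pi$.

***Part 2: Size of the repair.*** Fix $t$ and a state $s^*$. For $\tau\le t$, let $V_\tau(s)$ be the probability under $\pi$ of going from $s$ at time $\tau$ to $s^*$ at time $t$. For $\tau<t$, set $Q_\tau(z)=\sum_sP_\tau(s|z)V_{\tau+1}(s)$ and

$$
\xi_\tau^i=Q_\tau(Z_\tau^i)-V_\tau(s_\tau^i),\qquad \zeta_\tau^i=V_{\tau+1}(s_{\tau+1}^i)-Q_\tau(Z_\tau^i).
$$

Since $\sum_a\pi_\tau(a|s)Q_\tau(s,a)=V_\tau(s)$, definition (5) gives

$$
\langle\nu_{\tau+1},V_{\tau+1}\rangle-\langle\nu_\tau,V_\tau\rangle=\sum_{s,a}Y_\tau(s,a)\big(Q_\tau(s,a)-V_\tau(s)\big)=\frac1N\sum_i\beta_\tau(s_\tau^i)\xi_\tau^i .
$$

Telescoping, and using $\langle\mu_0,V_0\rangle=\mu_t(s^*)$, we obtain

$$
(m_t-\mu_t)(s^*)=\frac1N\sum_{i,\,\tau<t}(\xi_\tau^i+\zeta_\tau^i),\qquad (\nu_t-\mu_t)(s^*)=\frac1N\sum_{i,\,\tau<t}\beta_\tau(s_\tau^i)\xi_\tau^i .
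$$

Given $\mathcal F_\tau$, the variables $(\xi_\tau^i)_i$ are independent and centered. The same holds for $(\zeta_\tau^i)_i$ given $\mathcal F_\tau$ and the actions at time $\tau$. So all these increments are orthogonal in $L^2$, and they remain so when multiplied by bounded $\mathcal F_\tau$-measurable coefficients.

Both $\beta_\tau$ and $1-\beta_\tau$ lie in $[0,1]$. Therefore each of $(m_t-\mu_t)(s^*)$, $(\nu_t-\mu_t)(s^*)$ and $(m_t-\nu_t)(s^*)$ has second moment at most $\operatorname{Var}m_t(s^*)\le\mu_t(s^*)/N$. Summing over $s^*$ gives

$$
\mathbb E\|m_t-\mu_t\|_2^2,\quad \mathbb E\|\nu_t-\mu_t\|_2^2,\quad \mathbb E\|m_t-\nu_t\|_2^2\ \le\ 1/N .\tag{8}
$$

By (6) and Cauchy–Schwarz, $\mathbb E\|Y_t-X_t\|_1\le\min\{2,\sqrt{S/N}\}\le2\rho$.

***Part 3: Covariance.*** The law of total covariance reads

$$
\operatorname{Cov}(g(Y_t),Y_t)=\mathbb E\operatorname{Cov}(g(Y_t),Y_t\mid\mathcal F_t)+\operatorname{Cov}\big(\mathbb E[g(Y_t)|\mathcal F_t],\mathbb E[Y_t|\mathcal F_t]\big).\tag{9}
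$$

Given $\mathcal F_t$, the points $Z_t^i$ are independent, and (5) writes $Y_t=H(X_t)$ for an affine map $H$ that is nonexpansive in $\ell_1$. The conditional covariance equals $\operatorname{Cov}(\tilde g(X_t),X_t|\mathcal F_t)$, where $\tilde g(L)(s,a)=\beta_t(s)\,g(H(L))(s,a)$. This map has modulus $\omega$ on the conditional range of $X_t$. By Lemma 3, the first term of (9) is at most $3\theta\omega(\theta)$.

For the second term, draw independent actions $a_{s,j}\sim\pi_t(\cdot|s)$ for $s\in\mathcal S$ and $j\ge1$. For an integer $k\ge0$ and a real $u\ge0$, put

$$
y_s(k,u)=\sum_{j=1}^k\min\Big\{\frac1N,\frac uk\Big\}\delta_{a_{s,j}}+\Big(u-\frac kN\Big)_+\pi_t(\cdot|s).
$$

Given $\mathcal F_t$, the vector $Y_t$ has the law of $(y_s(Nm_t(s),\nu_t(s)))_s$. In particular, $\mathbb E[g(Y_t)|\mathcal F_t]$ is a function $\bar g(m_t,\nu_t)$.

The measure $y_s(k,u)$ has mass $u$ and is entrywise nondecreasing in $u$. It is therefore $1$-Lipschitz in $u$ for the $\ell_1$ norm. Increasing $k$ by one adds a term of mass at most $1/N$, increases no other term, and preserves the total mass. This changes $y_s$ by at most $2/N$. Consequently

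$$
\|\bar g(m,\nu)-\bar g(m',\nu')\|_\infty\le\omega(2\delta_m+\delta_\nu),\qquad \delta_m=\|m-m'\|_1,\quad\delta_\nu=\|\nu-\nu'\|_1 .
$$

Let $(m,\nu)$ and $(m',\nu')$ be independent copies of $(m_t,\nu_t)$. By (8), both $\mathbb E\delta_m^2$ and $\mathbb E\delta_\nu^2$ are at most $\min\{4,2S/N\}\le4\rho^2$. For an independent copy $(U',V')$ of $(U,V)$, we have $\operatorname{Cov}(U,V)=\frac12\mathbb E\langle U-U',V-V'\rangle$. By (7) and (2), the second term of (9) is thus at most

$$
\tfrac12\mathbb E\big[\delta_\nu\,\omega(2\delta_m+\delta_\nu)\big]\le\tfrac12\omega(\rho)\,\mathbb E\Big[\delta_\nu+\frac{2\delta_m\delta_\nu+\delta_\nu^2}{\rho}\Big]\le7\rho\omega(\rho).\qquad∎
$$

### 3.3 Proof of the upper bounds in Theorem 1

Let $x=L^\pi$. In all three cases $\eta\ge1/N$, so Lemma 2 gives

$$
|\mathtt{NashConv}(\pi)-\mathtt{Expl}(\pi)|\le4T\omega(\eta)+b,\qquad b:=\max_{v\in\mathcal L}|\langle\mathbb Ec(X)-c(x),v-x\rangle| .
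$$

*Case 1: $\mathcal C_{\rm all}$.* Since $\operatorname{Var}X_t(z)\le x_t(z)/N$, we have $\mathbb E\|X_t-x_t\|_1\le\min\{2,\sqrt{SA/N}\}\le2r$. Jensen's inequality gives $b\le2T\omega(2r)\le4T\omega(r)$.

*Case 2: $\mathcal C_{\rm mon}$.* Apply Lemma 4 to $Y=X$, with $\mathcal K$ the set of all flows. Lemma 3 allows $\kappa=3$, so $b\le7T\omega(\theta)$.

*Case 3: $\mathcal C_{\rm reach}$.* Apply Lemma 4 to the flow $Y$ of Proposition 5, with $\mathcal K=\mathcal L$ and $\kappa=10$. By Jensen's inequality, replacing $\mathbb Ec(Y)$ by $\mathbb Ec(X)$ costs at most $2T\omega(2\rho)\le4T\omega(\eta)$. Thus $b\le18T\omega(\eta)$. ∎

**Remark 1 (continuous spaces).** Lemma 4 and the resampling bound (12) below do not use finiteness of $\mathcal Z$. Let $\mathcal Z$ be a compact metric space. Let $c(z,\mu)$ be continuous, monotone and $C$-Lipschitz in $\mu$ for the Wasserstein distance $W_1$. Take $T=1$, $\omega(u)=\frac12C\operatorname{diam}(\mathcal Z)u$, $\eta=N^{-1/2}$, $\kappa=2$ and $v=\delta_z$. It follows that
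$$z\mapsto\mathbb Ec(z,X)-c(z,\mathbb EX)$$
is within $3C\operatorname{diam}(\mathcal Z)/\sqrt N$ of a constant. That constant may decay slowly in high dimension, as it does for $c(z,\mu)=W_1(\mu,\mathbb EX)$, but it has no effect on incentives.

## 4 Lower bounds for approximation, computation and learning

### 4.1 Matching examples

Let $\psi(u)=\int_0^u\min\{1,v_+\}\,dv$. This function is convex, nondecreasing and $1$-Lipschitz, and $\psi'(u)=\min\{1,u_+\}$. For a set $\mathcal Z'\subseteq\mathcal S\times\{2,\dots,A\}$ of size $d$, define

$$
q_k(L)=\frac1k\sum_{z\in\mathcal Z'}\psi\big(\sqrt{kN}\,(L(z)-1/d)\big).
$$

The function $q_k$ is convex and $\sqrt{N/k}$-Lipschitz in $\ell_1$. It vanishes at the uniform distribution $\bar L$ on $\mathcal Z'$. The following lemma, proved in Section 5.3, shows that it detects sampling noise.

**Lemma 6.** *Let $2\le d\le k\le\min\{2d,N\}$, and let $X$ be the empirical distribution of $N$ independent draws from $\bar L$. Then $\mathbb E\min\{1,q_k(X)\}\ge\gamma:=1/51200$.*

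*Proof of the lower bounds in Theorem 1.* In every example, each new state is drawn from the state marginal of $\bar L$, regardless of the current state and action. The policy $\pi$ draws actions from the conditional law under $\bar L$. So at each $t\ge1$, the agents' state-action pairs are independent with law $\bar L$.

We take $c_0=0$ and $c_t=f$ for $t\ge1$, where $f(\bar L)=0$. Then $\mathtt{Expl}(\pi)=0$. In Cases 1–3, $f(L)(z)\ge0$ for $z\in\mathcal Z'$, and $f(L)(s,1)=-\phi(L)$ for every $s$. Considering the deviation that always plays action $1$, we get

$$
\mathtt{NashConv}(\pi)\ge(T-1)\,\mathbb E\phi(\tilde X).\tag{10}
$$

Here $\tilde X$ is the distribution $X$ of Lemma 6 with one agent's action changed to $1$. Note that $q_k(\tilde X)\ge q_k(X)-N^{-1/2}$. Suppose first that $N\ge(4/\gamma)^2$.

*Case 1: $\mathcal C_{\rm all}$.* Choose $\mathcal Z'$ of size $d=\lceil D/2\rceil$, which is possible since $S(A-1)\ge SA/2$. Let $\phi=\omega(r)\min\{1,q_D\}$, and let all other coordinates of $f$ vanish. Since $q_D$ is $1/r$-Lipschitz, (2) shows that $f$ has modulus $\omega$. Lemma 6 gives $\mathbb E\phi(\tilde X)\ge\gamma\omega(r)/2$.

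*Case 2: $\mathcal C_{\rm mon}$.* With the same $\mathcal Z'$, put

$$
J(L)=q_D(L)-\frac1\theta\sum_sL(s,1),\qquad f=\nabla\big[\tfrac12\theta\omega(\theta)\,\psi\circ J\big].
$$

The function in brackets is convex, so $f$ is monotone. By (3), its nonzero coordinates are given by

$$
\phi(L)=\tfrac12\omega(\theta)\psi'(J(L)),\qquad f(L)(z)=\tfrac12\omega(h)\,\psi'(J(L))\,\psi'\Big(\frac{L(z)-1/d}{h}\Big)\quad(z\in\mathcal Z').
$$

Since $\theta\le r$, the function $J$ is $1/\theta$-Lipschitz. If $L$ moves by $u$ in $\ell_1$, then $\phi$ changes by at most $\omega(\theta)\min\{1,u/\theta\}$. Since $h\le\theta$, each $f(L)(z)$ changes by at most $\omega(h)\min\{1,u/h\}$. By (2), $f$ has modulus $\omega$.

Finally, (4) gives $J(\tilde X)\ge q_D(X)-2N^{-1/2}$. Hence $\mathbb E\phi(\tilde X)\ge\gamma\omega(\theta)/4$.

*Case 3: $\mathcal C_{\rm reach}$.* By Case 2, it suffices to obtain a gap of order $T\omega(\rho)$. Let $d=\min\{S,N\}$ and $\mathcal Z'=\{1,\dots,d\}\times\{2\}$. Let $\hat L$ be obtained from $L$ by changing every action to $2$, and set

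$$
\chi(L)=\min\{1,q_d(\hat L)\}.\tag{11}
$$

This function is $1/\rho$-Lipschitz and depends only on the state marginal. Take $\phi=\omega(\rho)\chi$, and let all other coordinates of $f$ vanish. Then $f$ has modulus $\omega$. Every reachable flow has $\hat L_t=\bar L$ for $t\ge1$, so $c$ vanishes on $\mathcal L$ and the game lies in $\mathcal C_{\rm reach}$. Lemma 6 gives $\mathbb E\phi(\tilde X)\ge\gamma\omega(\rho)$.

In each case, (10) and $T-1\ge T/2$ give the claim.

Now suppose that $N<(4/\gamma)^2$. Take $d=2$, with $f(L)(z)=\omega(1)(L(z)-1/2)$ on $\mathcal Z'$ and $f(L)(z)=0$ elsewhere. This game lies in $\mathcal C_{\rm mon}$, and hence in all three classes. At each $t\ge1$, following $\pi$ costs
$$\mathbb E\langle f(X),X\rangle=\frac{\omega(1)}{2N}\ge\frac{\gamma^2}{32}\,\omega(\eta),$$
whereas action $1$ costs nothing. ∎

**Remark 2.** In the two monotone classes, the gap cannot be avoided by selecting another equilibrium flow. Replace $c_t(L)$ by $(1-\epsilon)c_t(L)+\epsilon\omega(1)(L-L_t^\pi)$. The modulus is preserved, and strong monotonicity on $\mathcal L$ makes $L^\pi$ the only equilibrium flow. By continuity, the lower bounds persist for small $\epsilon$.

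### 4.2 Optimality under reachable monotonicity

From now on $\omega(u)=C_Ru$. MF-OMI-FBS reaches exploitability $C_RT\rho$ in polynomially many iterations [12, Corollary 7]. As remarked in [12], this requires monotonicity only on $\mathcal L$. By Theorem 1, its output satisfies $\mathtt{NashConv}\le23C_RT\rho$ throughout $\mathcal C_{\rm reach}$. We show that working directly with the $N$-player game cannot do substantially better.

An online learner chooses a profile $\boldsymbol\pi^m$ for episode $m$ from past observations, possibly at random. Its regret is $\mathtt{NashRegret}(M)=\sum_{m<M}\mathtt{NashConv}(\boldsymbol\pi^m)$. We let it know the transitions and observe every agent's states, actions and noiseless rewards.

**Theorem 7.** *There are absolute constants $\gamma_1,N_1,A_1>0$ for which the following statements hold, even for games whose rewards vanish on all reachable flows.*

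- *(Computation.) Let $S,T\ge2$ and $N\ge N_1$ be polynomially bounded, efficiently computable functions of $A$. Under ETH for PPAD, no polynomial-time algorithm finds, for every game in $\mathcal C_{\rm reach}$, a profile with $\mathtt{NashConv}\le\gamma_1C_RT\rho$.*
- *(Learning.) Let $S,T\ge2$, $A\ge A_1$, $N\ge N_1A^4$ and $1\le M\le2^{\gamma_1A}/T$. For every learner there is a game in $\mathcal C_{\rm reach}$ on which, with probability at least $1/2$,*
$$\mathtt{NashRegret}(M)\ge\gamma_1A^{-2}\,C_RT\rho\,M .$$

For $A=\lceil\log^2N\rceil$, the second statement loses only a polylogarithmic factor and covers superpolynomially many episodes. We do not prove a matching upper bound for online learning, and we claim no such barrier for $\mathcal C_{\rm mon}$.

The proof uses two published results.

- **Rubinstein [16].** Assume ETH for PPAD, that is, End-of-a-Line instances of size $n$ require time $2^{\tilde\Omega(n)}$. Then, for some absolute $\epsilon_1>0$, finding an $\epsilon_1$-Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ requires time $n^{\log^{1-o(1)}n}$.
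- **Babichenko [3], extending [11].** There are absolute $\Lambda,\epsilon_2,\gamma_2>0$ such that the following holds for large $n$. Suppose that, for every $F:[0,1]^n\to[0,1]^n$ that is $\Lambda$-Lipschitz in $\ell_\infty$, a randomized algorithm finds $p$ with $\|F(p)-p\|_\infty\le\epsilon_2$ with probability at least $1/2$. Then it needs at least $2^{\gamma_2n}$ evaluations of $F$ in the worst case.

We place these problems inside the sampling noise. Let $G:\Delta(\mathcal A)\to[-1,1]^A$, where each $G_a$ is either linear with coefficients in $[0,1]$ or $1$-Lipschitz in $\ell_2$. Define

$$
\operatorname{res}(y)=\max_aG_a(y)-\langle G(y),y\rangle .
$$

Use the transitions of Case 3 above and the function $\chi$ in (11). With $y(L)$ the action marginal of $L$, set

$$
R_0=0,\qquad R_t(s,a,L)=\tfrac12C_R\,\rho\,\chi(L)\,G_a(y(L))\quad(t\ge1).
$$

These rewards have Lipschitz constant at most $\frac12C_R\rho(1/\rho+1)\le C_R$, and they vanish on $\mathcal L$.

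**Lemma 8.** *For any profile $\boldsymbol\pi$ of this game, the vectors $y_t=\frac1{Nd}\sum_i\sum_{s\le d}\pi_t^i(\cdot|s)$ satisfy*
$$\min_{t\ge1}\operatorname{res}(y_t)\le\frac4\gamma\Big(\frac{\mathtt{NashConv}(\boldsymbol\pi)}{C_RT\rho}+\frac5{\sqrt N}\Big).$$

*Proof.* For $t\ge1$, the states are independent and uniform on $\{1,\dots,d\}$ under every profile. Hence $\mathbb Ey(X_t)=y_t$, and $\bar\chi:=\mathbb E\chi(X_t)\ge\gamma$ by Lemma 6.

For either kind of $G_a$, a variance bound gives $\mathbb E|G_a(y(X_t))-G_a(y_t)|\le N^{-1/2}$. Therefore

$$
\mathbb ER_t(s,a,X_t)=\tfrac12C_R\rho\,\big(\bar\chi G_a(y_t)+e_{t,a}\big),\qquad|e_{t,a}|\le N^{-1/2}.
$$

In $\mathcal E(\mathbb Ec(X),\mathbb EX)$, choose the flow that plays a maximizer of $G_a(y_t)$ at each $t\ge1$. Lemma 2 gives

$$
\mathtt{NashConv}(\boldsymbol\pi)\ge\tfrac12C_R\rho\sum_{t\ge1}\big(\gamma\operatorname{res}(y_t)-2N^{-1/2}\big)-\frac{4C_RT}N .
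$$

The claim follows from $T-1\ge T/2$ and $1/N\le\rho/\sqrt N$. ∎

*Proof of Theorem 7.*

***Part 1: Computation.*** We use the standard symmetrization of a bimatrix game $B_1,B_2\in[0,1]^{n\times n}$. Take $A=2n$ and $G(y)=By$, where

$$
B=\frac12\begin{pmatrix}0&\mathbf 1\mathbf 1^\top+B_1\\ \mathbf 1\mathbf 1^\top+B_2^\top&0\end{pmatrix}.
$$

Write $y=(py^1,(1-p)y^2)$ with probability vectors $y^1,y^2$. If $p\le1/8$, then
$$\operatorname{res}(y)\ge(1-p)/2-2p(1-p)\ge7/32 .$$
The same lower bound holds if $p\ge7/8$.

Otherwise, let $g_1,g_2$ be the two players' best-response gains at $(y^1,y^2)$. Maximizing separately in the two blocks gives
$$\operatorname{res}(y)\ge\tfrac12p(1-p)(g_1+g_2)\ge\tfrac7{128}(g_1+g_2).$$

Choose $\gamma_1$ small and $N_1$ large. By Lemma 8, any profile with $\mathtt{NashConv}\le\gamma_1C_RT\rho$ then has some $y_t$ that yields an $\epsilon_1$-Nash equilibrium of $(B_1,B_2)$. These vectors can be computed and tested in polynomial time, so Rubinstein's theorem proves the claim.

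***Part 2: Learning.*** Let $A=n+1$, and let $F$ be as in Babichenko's theorem. Put $G_{n+1}=0$ and, for $a\le n$,

$$
p_a(y)=\min\{1,ny_a\},\qquad G_a(y)=\frac{F_a(p(y))/n-y_a}{\Lambda+1}.
$$

Each $G_a$ takes values in $[-1,1]$ and is $1$-Lipschitz in $\ell_\infty$, hence in $\ell_2$. Let $v\in\Delta(\mathcal A)$ have $v_a=F_a(p(y))/n$ for $a\le n$. Clipping $ny_a$ at $1$ can only move it closer to $F_a(p(y))$, so

$$
\operatorname{res}(y)\ge\langle G(y),v-y\rangle=\frac{\sum_{a\le n}(F_a(p(y))-ny_a)^2}{(\Lambda+1)n^2}\ge\frac{\|F(p(y))-p(y)\|_\infty^2}{(\Lambda+1)n^2}.
$$

Choose the constants so that also $\frac4\gamma(\Lambda+1)(\gamma_1+5/\sqrt{N_1})\le\epsilon_2^2$. By Lemma 8, any profile with $\mathtt{NashConv}\le\gamma_1A^{-2}C_RT\rho$ then has an $\epsilon_2$-fixed point of $F$ among the points $p(y_t)$.

Simulating one episode takes fewer than $T$ evaluations of $F$, and so does testing its points $p(y_t)$. A learner violating the theorem would therefore find an $\epsilon_2$-fixed point of every $F$, with probability at least $1/2$, using at most $2TM\le2^{\gamma_1A+1}$ evaluations. For $\gamma_1\le\gamma_2/2$ and $A_1$ large, this contradicts Babichenko's theorem. ∎

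## 5 Additional technical proofs

### 5.1 Proof of Lemma 2

Let $\mathcal L^i$ be the set of occupation measures started from $s_0^i$, and let $x^i\in\mathcal L^i$ be that of $\pi^i$. Then $\mathbb EX=\frac1N\sum_ix^i$.

We have $\frac1N\sum_i\mathcal L^i=\mathcal L$. Indeed, every such average satisfies (1). Conversely, giving the same policy $\pi$ to all agents produces the average $L^\pi$, by linearity in the initial distribution.

The agents' trajectories are independent. So if agent $i$ switches to a policy with occupation measure $v^i$, its expected cost is $\langle c^i,v^i\rangle$, where

$$
c_t^i(z)=\mathbb E\Big[c_t\Big(X_t+\frac{\delta_z-\delta_{Z_t^i}}N\Big)(z)\Big].
$$

Since $\|c_t^i-\mathbb Ec_t(X_t)\|_\infty\le\omega(2/N)\le2\omega(1/N)$, the best gain of agent $i$ is within $4T\omega(1/N)$ of $\max_{v^i\in\mathcal L^i}\langle\mathbb Ec(X),x^i-v^i\rangle$. Averaging over $i$ proves the lemma. ∎

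### 5.2 Proof of Lemma 3

Call the points $Z_1,\dots,Z_N$, and let $x=\mathbb EX$.

*Case 1: $D=N$.* We use the replace-one identity familiar from algorithmic stability [4]. Let $X^{(i)}$ be $X$ with $Z_i$ independently resampled. It has the law of $X$ and is independent of $Z_i$. Thus

$$
\operatorname{Cov}(g(X),X)=\frac1N\sum_i\mathbb E\big[g(X)(Z_i)-g(X^{(i)})(Z_i)\big]\le\omega(2/N).\tag{12}
$$

Here $r=1$ and $h=1/N$, so the right side is at most $2r\omega(h)=2\theta\omega(\theta)$.

*Case 2: $D=SA$.* Fix $z$, and let $I_i=\mathbf 1\{Z_i=z\}$ and $K=\sum_iI_i$. Efron's theorem [9] states that, for independent Bernoulli variables, the conditional law of $(I_i)_i$ given $K=k$ is stochastically increasing in $k$. By Strassen's theorem [17], the conditional laws at possible values $k<k'$ admit a coupling with $I_i\le I_i'$ for all $i$.

For each $i$, independently draw a point from the law of $Z_i$ given $Z_i\ne z$. Use this point in both configurations wherever the corresponding indicator is zero. This couples the two conditional laws of $X$ so that exactly $k'-k$ agents differ. Hence $\varphi(k)=\mathbb E[g(X)(z)|K=k]$ satisfies
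$$|\varphi(k)-\varphi(k')|\le\omega(2|k-k'|/N).$$

Let $K'$ be an independent copy of $K$, and put $\delta=|K-K'|/N$. Then $\mathbb E\delta^2\le2x(z)/N$. By (2),

$$
\operatorname{Cov}\big(g(X)(z),X(z)\big)\le\tfrac12\mathbb E[\delta\,\omega(2\delta)]\le\tfrac12\omega(h)\Big(\sqrt{\frac{2x(z)}N}+\frac{4x(z)}{Nh}\Big).
$$

Sum over $z$, using $\sum_z\sqrt{x(z)}\le\sqrt D$ and $1/(Nh)=r$. The total is at most $\frac12(\sqrt2+4)r\omega(h)\le3\theta\omega(\theta)$. ∎

### 5.3 Proof of Lemma 6

Fix $z\in\mathcal Z'$, and let $U=\sqrt{kN}(X(z)-1/d)$. Then $\mathbb EU=0$ and $\mathbb EU^2=\frac kd(1-\frac1d)\ge\frac12$.

The binomial variable $NX(z)$ has variance $\sigma^2\ge1/2$, and its fourth central moment is at most $\sigma^2+3\sigma^4\le5\sigma^4$. So $\mathbb EU^4\le5(\mathbb EU^2)^2$. Hölder's inequality gives

$$
(\mathbb EU_+)^2=\frac{(\mathbb E|U|)^2}4\ge\frac{(\mathbb EU^2)^3}{4\,\mathbb EU^4}\ge\frac{\mathbb EU^2}{20}\ge\frac1{40}.
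$$

By the Paley–Zygmund inequality, $U\ge\frac12\mathbb EU_+\ge160^{-1/2}$ with probability at least $1/80$. On that event, $\psi(U)\ge1/320$. Since $1/2\le d/k\le1$,

$$
\mathbb E\min\{1,q_k(X)\}\ge\frac dk\,\mathbb E\min\{1,\psi(U)\}\ge\frac1{2\cdot80\cdot320}=\gamma.\qquad∎
$$
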